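\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}

\def\A{\mathcal{A}}

\begin{document}

\title{A Direct Proof That Symmetric FSAs Have Small Divide-and-Conquer Implementations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic finite-state automaton (FSA) is called \emph{symmetric} when reordering its input never changes its output. Pritchard proved that every symmetric FSA can be simulated by a divide-and-conquer automaton with no more states. We prove this by a single induction, with two equalities in the base case and three in the inductive step. Symmetry is used once, in the base case, to move one letter. The proof does not minimize the automaton, form a quotient, or show that any transitions commute.
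\end{abstract}

\section{Introduction}

A finite-state automaton (FSA) works through its input from left to right. A \emph{divide-and-conquer automaton} (DCA) instead turns each letter into a state and then merges neighbouring states, in any order, until one remains. Composing transition functions, as in Ladner and Fischer \cite{LF80}, turns an $n$-state FSA into a DCA with $n^n$ states. Pritchard \cite[Theorem 7]{Pri07} showed that $n$ states are enough if the FSA is \emph{symmetric}, meaning that its output does not depend on the order of the letters.

We know of three earlier routes to this result. Pritchard minimizes the FSA, shows that the transitions of the minimal FSA commute, and deduces that each string acts in the same way as a fixed representative of the state it reaches. Feldman et al.\ \cite{FM+08}, who treat streaming algorithms, do not minimize. They attach a guessed input to each node of the merge tree, and use symmetry at every merge to show that the guesses along a frontier of the tree still give the right output. The shortest route known to us is folklore: for a commutative language the Nerode equivalence coincides with the syntactic congruence (see e.g.\ \cite[Remark 5]{Hof21}), so its classes can be multiplied and used as the states of a DCA. All three arguments establish a substitution principle: two strings that lead to the same state may be exchanged in the middle of an input.

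The contribution of this note is an induction hypothesis that makes the substitution principle unnecessary. A state is usually viewed as a record of a \emph{prefix} of the input. We view it as a record of a \emph{suffix}. Under this reading the merging step is correct in every FSA, symmetric or not, and symmetry is needed only for single letters.

The merging rule itself is Pritchard's, applied here without minimization. Merging two results by way of inputs that would produce them is also the idea in \cite{FM+08}, and earlier in the third homomorphism theorem \cite{Gib96}. What we have not found in earlier work is the proof of correctness.

\section{Preliminaries}

We use the model of \cite{Pri07}. For a finite alphabet $\Sigma$, write $\Sigma^*$ for the set of strings, $\lambda$ for the empty string, and $\Sigma^+ = \Sigma^* \setminus \{\lambda\}$.

\begin{defn}[FSA]
An \emph{FSA} $\A = (\Sigma, Q, q_0, f, O, \beta)$ has a finite state set $Q$, an initial state $q_0 \in Q$, a map $f_\sigma : Q \to Q$ for each $\sigma \in \Sigma$, and a map $\beta$ from $Q$ to a finite output set $O$. Let $q \cdot w$ be the state reached from $q$ by reading $w$, so that
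$$q \cdot \lambda = q, \qquad q \cdot \sigma = f_\sigma(q), \qquad q \cdot uv = (q \cdot u) \cdot v.$$
The FSA \emph{computes} $\nu_\A(w) := \beta(q_0 \cdot w)$ for $w \in \Sigma^+$. It is \emph{symmetric} if $\nu_\A(w) = \nu_\A(w')$ whenever $w'$ is a permutation of $w$. The states $q_0 \cdot w$ with $w \in \Sigma^*$ are called \emph{accessible}.
\end{defn}

\begin{defn}[DCA]
Let $\A' = (\Sigma, Q', \alpha, c, O, \beta')$, where $Q'$ is finite, $\alpha : \Sigma \to Q'$, $c : Q' \times Q' \to Q'$ and $\beta' : Q' \to O$. The possible results on input $w \in \Sigma^+$ form the nonempty set $\chi(w)$, given by $\chi(\sigma) := \{\alpha(\sigma)\}$ for a letter $\sigma$ and by
$$\chi(w) := \{c(p,q) \mid w = uv,\ u,v \in \Sigma^+,\ p \in \chi(u),\ q \in \chi(v)\}$$
for longer strings. We call $\A'$ a \emph{DCA} if $\beta'$ is constant on each set $\chi(w)$, and we then denote that constant by $\nu_{\A'}(w)$.
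\end{defn}

Here is the theorem to be proved.

\begin{thm}[Pritchard \cite{Pri07}]\label{thm:main}
For every symmetric FSA $\A$ with state set $Q$, there is a DCA $\A'$ with state set $Q'$ such that $\nu_{\A'} = \nu_\A$ and $|Q'| \leq |Q|$.
\end{thm}

Section \ref{sec:end} gives the induction hypothesis and the inductive step. Section \ref{sec:proof} finishes the proof and compares it with the earlier ones, and Section \ref{sec:ext} records two by-products.

\section{Looking At The End Of The Input}\label{sec:end}

The following definition says that starting in state $q$ has the same effect on the output as appending $w$ to the input.

\begin{defn}
A state $q$ of an FSA $\A$ \emph{stands for} a string $w \in \Sigma^+$ if
$$\beta(q \cdot z) = \nu_\A(zw) \qquad \text{for all } z \in \Sigma^*.$$
\end{defn}

\begin{lemma}[Merging Lemma]\label{lemma:merge}
In any FSA, if $p$ stands for $u$ and $q = q_0 \cdot r$ stands for $v$, then $p \cdot r$ stands for $uv$.
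\end{lemma}

\begin{proof}
For every $z \in \Sigma^*$,
$$\beta(p \cdot rz) = \nu_\A(rzu) = \beta(q \cdot zu) = \nu_\A(zuv).$$
The three equalities hold, in turn, because $p$ stands for $u$, because $q_0 \cdot r = q$, and because $q$ stands for $v$.
\end{proof}

This calculation has the same shape as the standard check that the Nakayama automorphism of a Frobenius algebra respects products \cite[\S 16]{Lam99}. We use nothing from that theory.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{The Construction}

Let $Q' \subseteq Q$ be the set of accessible states, and for each $q \in Q'$ choose a string $r[q]$ with $q_0 \cdot r[q] = q$. For $\sigma \in \Sigma$ and $p, q \in Q'$ put
$$\alpha(\sigma) := q_0 \cdot \sigma, \qquad c(p,q) := p \cdot r[q], \qquad \beta'(q) := \beta(q).$$
The values of $\alpha$ and $c$ are accessible, so they lie in $Q'$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
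We show by induction on $|w|$ that every state in $\chi(w)$ stands for $w$. For a letter $\sigma$, symmetry gives
\begin{equation}\label{eq:base}
\beta(\alpha(\sigma) \cdot z) = \nu_\A(\sigma z) = \nu_\A(z \sigma) \qquad \text{for all } z \in \Sigma^*.
\end{equation}
For longer $w$, each state in $\chi(w)$ is $p \cdot r[q]$ for some $p \in \chi(u)$ and $q \in \chi(v)$, where $w = uv$ with $u, v$ nonempty. It stands for $w$ by the induction hypothesis and Lemma \ref{lemma:merge}.

Taking $z = \lambda$ now gives $\beta'(q) = \nu_\A(w)$ for all $q \in \chi(w)$. So $\A'$ is a DCA and $\nu_{\A'} = \nu_\A$.
\end{proof}

\subsection{Comparison With Earlier Proofs}

Relative to \cite{Pri07}, we have dropped minimization, distinguishability, the Commutativity Lemma, and the claim that a string and its representative induce the same map on $Q$. Relative to \cite{FM+08}, the hypothesis concerns one state rather than a frontier of guessed strings, and the inductive step makes no appeal to symmetry.

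The folklore proof is already short, but written out it has four parts. One defines the Nerode equivalence, proves that it respects concatenation on both sides so that classes can be multiplied, bounds the number of classes by $|Q|$, and checks by an easy induction that $\chi(w)$ contains only the class of $w$. Our proof has just a definition and an induction, with Lemma \ref{lemma:merge} as its step. There is no well-definedness to check, since $c$ is given by a formula, and nothing to count, since $Q' \subseteq Q$.

An example shows that no semigroup structure is being used implicitly. Take $\Sigma = Q = \mathbb{Z}_4$, $q_0 = 0$, $f_\sigma(q) = \sigma - q$ and $\beta(q) = q \bmod 2$. This FSA outputs the parity of the sum of its letters, so it is symmetric. Its transitions do not commute, as $f_1(f_0(0)) = 1$ and $f_0(f_1(0)) = 3$. Choosing $r[q]$ to be the one-letter string $q$ gives $c(p,q) = q - p$, which is neither commutative nor associative, and $\chi(111) = \{1,3\}$. The proof applies to this automaton unchanged, and both results give the correct output.

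\section{Extensions}\label{sec:ext}

We close with two consequences of the form of the proof.

First, symmetry entered only through Equation \eqref{eq:base}, so it can be replaced by a condition on single letters.

\begin{prop}
Let $\A$ be an FSA with state set $Q$ such that, for every letter $\sigma$, some accessible state stands for $\sigma$. Then some DCA with at most $|Q|$ states computes $\nu_\A$.
\end{prop}

\begin{proof}
Let $\alpha(\sigma)$ be such a state, and keep $Q'$, $c$ and $\beta'$ as before. The base case now holds by assumption, and the rest of the proof of Theorem \ref{thm:main} is unchanged.
\end{proof}

By \eqref{eq:base}, the condition holds whenever $\nu_\A$ is invariant under cyclic shifts. It holds in other cases too. Let $\Sigma = Q$ be a finite group, and let $\A$ multiply its letters and test whether the product equals a fixed element $g$. The state $g \sigma g^{-1}$ stands for $\sigma$, because $g \sigma g^{-1} z = g$ if and only if $z \sigma = g$. If some $x$ does not commute with $g$, then the two-letter input $(x, x^{-1}g)$ passes the test and its cyclic shift fails.

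Second, the maps $\alpha$ and $c$ of Section \ref{sec:proof} do not depend on $\beta$, so the same pair serves every output function for which the FSA is symmetric. They are also easy to tabulate. Read the strings $r[q]$ off a breadth-first search tree rooted at $q_0$. Then $c(p,q_0) = p$, and $c(p, q \cdot \sigma) = c(p,q) \cdot \sigma$ for each tree edge from $q$ labelled $\sigma$. The whole conversion therefore takes $O(|Q||\Sigma| + |Q|^2)$ table operations. For automata with $k$-bit states this is still exponential in $k$, so it does not answer the question in \cite{Pri07} about conversion in time polynomial in $k$.

\end{document}
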